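\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[top=1.4in,bottom=1.3in,left=1.1in,right=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xh}{\widehat x}
\newcommand{\yd}{y^\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\range}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title[A sharp threshold for the range condition]
{\bf On the range condition in sparsity regularization: a sharp
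threshold and the rates of diagonal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The convergence rates of Anzengruber et al.\ (2013 {\sl Inverse Problems}
{\bf 29} 125002) for non-sparse solutions rest on the assumption that the
basis lies in the range of the adjoint of the forward operator. We
determine how much of this assumption is needed and what it can deliver.
For any bounded linear operator between Hilbert spaces and any orthonormal
basis we construct a method, based on semidefinite programming, which is
as accurate as if it had been told the best support among all those on
which the range condition holds up to a relative defect $\eps<1/\sqrt2$.
It loses only a factor depending on $\eps$, and the solution is arbitrary.
No method has this property for $\eps=1/\sqrt2$. We deduce that every
operator satisfying the range condition admits the H\"older rates of a
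diagonal operator if the solution is supported on a random set of density
below $1/2$. This bound is sharp as well. No penalty acting separately on
the coefficients shares the guarantee of the method, and we find the exact
loss of $\ell^q$-regularization, $0<q\le1$, in terms of the smoothness of
the basis.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Since the work of Daubechies, Defrise and De~Mol \cite{DDD}, penalties of
$\ell^q$-type have been the standard tool for ill-posed equations $Ax=y$
whose solution has few significant coefficients in a given basis
$\{u_k\}$. For solutions with infinitely many non-zero coefficients,
convergence rates were obtained by Burger, Flemming and Hofmann \cite{BFH}
for $q=1$ and by Anzengruber, Hofmann and Ramlau \cite{AHR} for $0<q<1$.
Both papers assume the range conditions $u_k=A^*f_k$. These were first
suspected to confine the theory to nearly diagonal operators. In \cite{AHR}
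they were verified for many operators and smooth bases, and the treatment
of less smooth bases was posed as a problem. After the contributions
\cite{FH,FHV}, Flemming and Gerth \cite{FG} proved that injectivity and a
mild continuity property yield some rate for every solution in $\ell^1$.
Their theorem does not say whether this rate is the best attainable. Order
optimal rates, also for solutions outside $\ell^1$, are due to Miller and
Hohage \cite{MH}, who assume that $\|Ax\|$ is equivalent to a weighted
$\ell^2$-norm of the coefficients. This is again a diagonal situation; for
a related two-sided hypothesis see \cite{PH}.

Our aim is a theory for arbitrary operators and bases in which the error
is compared with what one could achieve if the positions of the significant
coefficients were known. In Section~\ref{sec:preli} we attach to each index
set $S$ a number $\Gamma_S(\eps)$, the cost of satisfying the range
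condition on the span of $\{u_k\}_{k\in S}$ up to a relative defect $\eps$,
and we show that it characterizes the accuracy of methods which know $S$.
In Section~\ref{sec:oracle} we construct a single method which satisfies,
for every solution $\xdag$ and every noise level $\delta$,
\[
 \|\xh-\xdag\|\le\frac{34}{1-2\eps^2}\,\inf_{S}\Big\{
 \Big(\sum_{k\notin S}|\langle\xdag,u_k\rangle|^2\Big)^{1/2}
 +\delta\,\Gamma_S(\eps)\Big\}
\]
whenever $\eps<1/\sqrt2$, and we prove that this threshold cannot be
reached. In geometric terms, the span need not lie in the range of $A^*$;
an approximation within an angle of less than $45^\circ$ is enough.
In Section~\ref{sec:diag} we return to the hypothesis of \cite{AHR,BFH}
and show that, for random supports of density below $1/2$, the equation can
be solved at the H\"older rates of the diagonal operator with entries
$1/\|f_k\|$. In Section~\ref{sec:sep} we prove that the estimate above is
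out of reach for all separable penalties, and we compute exact rates for
$\ell^q$-regularization. They show in particular that the exponents of
\cite{AHR} cannot be improved for the method studied there. Frames and
non-injective operators are discussed in Section~\ref{sec:ext}.

\section{Preliminaries}\label{sec:preli}

Let $X$ and $Y$ be real Hilbert spaces, $X$ separable, and let $A:X\to Y$
be a bounded injective linear operator with non-closed range. We wish to
recover $\xdag\in X$ from data $\yd\in Y$ with
\begin{equation}\label{eq:noise}
 \|A\xdag-\yd\|\le\delta,
\end{equation}
where $\delta>0$ is known. By a \emph{method} we mean any mapping which
assigns an element of $X$ to each pair $(\yd,\delta)$. Given an orthonormal
basis $\{u_k\}_{k\in\N}$ of $X$, we write $x_k=\langle x,u_k\rangle$. For
$S\subseteq\N$ we denote by $X_S$ the closed span of $\{u_k\}_{k\in S}$, by
$P_S$ the orthogonal projection onto $X_S$, and by $S^c$ the complement of
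$S$. Moreover, $[n]=\{1,\dots,n\}$ and $[\infty]=\N$. The operator
$h\mapsto\langle h,b\rangle b$ is written $b\otimes b$, and $\preceq$ is
the order of quadratic forms. The symbols $\lesssim$ and $\asymp$ hide
constants which do not depend on the data, on $\delta$, or on running
indices.

\subsection{Range conditions with a defect}

The following quantity takes the place of the norms $\|f_k\|$.

\begin{definition}\label{def:Gamma}
For $S\subseteq\N$ and $0\le\eps<1$ let $\Gamma_S(\eps)$ be the smallest
$\Gamma\ge0$ such that
\begin{equation}\label{eq:Gamma}
 \|P_Sh\|^2\le\eps^2\|h\|^2+\Gamma^2\|Ah\|^2\qquad\mbox{for all }h\in X,
\end{equation}
and let $\Gamma_S(\eps)=\infty$ if there is no such number.
\end{definition}

Clearly $\Gamma_S(\eps)$ is non-decreasing in $S$ and non-increasing in
$\eps$. Inequality \eqref{eq:Gamma} is an approximate source condition in
the spirit of \cite{Hof06}, imposed on a subspace.

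\begin{proposition}\label{pro:range}
\begin{itemize}\item[]
\item[(a)] Inequality \eqref{eq:Gamma} holds if and only if every
$u\in X_S$ can be written as $u=\eps r+\Gamma A^*g$ with
$\|r\|^2+\|g\|^2\le\|u\|^2$.
\item[(b)] If $u_k=A^*f_k$ for $k\in S$, then
$\Gamma_S(0)^2\le\sum_{k\in S}\|f_k\|^2$.
\item[(c)] If $S$ is finite and $\eps>0$, then $\Gamma_S(\eps)<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Under \eqref{eq:Gamma} the functional
$(\eps h,\Gamma Ah)\mapsto\langle u,h\rangle$ is well defined on a subspace
of $X\times Y$ and has norm at most $\|u\|$. Its Riesz representative is
the pair $(r,g)$ in (a). For the converse take $u=P_Sh$ and apply the
Cauchy--Schwarz inequality. Item (b) follows from
$|h_k|\le\|f_k\|\|Ah\|$. As $\range(A^*)$ is dense, for finite $S$ there
are $f_k$ with $\sum_{k\in S}\|u_k-A^*f_k\|^2\le\eps^2/2$, and then
\eqref{eq:Gamma} holds with $\Gamma^2=2\sum_{k\in S}\|f_k\|^2$.
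\end{proof}

\subsection{Methods which know the support}

Arguments familiar from optimal recovery \cite{MM} and from the theory of
null space properties \cite{CDD} show that \eqref{eq:Gamma} is both
sufficient and necessary for an error estimate on a known index set.

\begin{proposition}\label{pro:known}
Let $S\subseteq\N$ and $C_\eps:=(1-\eps^2)^{-1/2}$. If
$\Gamma_S(\eps)<\infty$, then there is a linear method, depending on $S$,
whose error under \eqref{eq:noise} is at most
$C_\eps(\|P_{S^c}\xdag\|+\delta\,\Gamma_S(\eps))$. Conversely, suppose that
the error of some method is at most
\begin{equation}\label{eq:known}
 C_0\|P_{S^c}\xdag\|+\Gamma\delta
\end{equation}
for all $\xdag,\yd,\delta$ satisfying \eqref{eq:noise}. Then
$\Gamma_S(\eps)\le\Gamma\,(C_\eps^2-C_0^2)^{-1/2}$ whenever $C_\eps>C_0$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:Gamma} is equivalent to
\begin{equation}\label{eq:Gamma2}
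 \|h\|^2\le C_\eps^2\big(\|P_{S^c}h\|^2+\Gamma^2\|Ah\|^2\big).
\end{equation}
If it holds, then $(P_{S^c}h,\Gamma Ah)\mapsto h$ extends to a linear
operator $K:X\times Y\to X$ of norm at most $C_\eps$. The first assertion
follows from
$\xdag-K(0,\Gamma\yd)=K(P_{S^c}\xdag,\Gamma(A\xdag-\yd))$. For the converse
let $h\ne0$, $\yd=0$ and $\delta=\|Ah\|$. Both $h$ and $-h$ are possible
solutions, so \eqref{eq:known} gives
$\|h\|\le C_0\|P_{S^c}h\|+\Gamma\|Ah\|$. By the Cauchy--Schwarz inequality,
\eqref{eq:Gamma2} holds with $\Gamma^2/(C_\eps^2-C_0^2)$ in place of
$\Gamma^2$.
\end{proof}

\subsection{Scope and related ideas}

If $S$ is known to belong to a given increasing sequence of sets, one can
choose among the linear methods of Proposition~\ref{pro:known} by a
balancing principle. The difficulty is to compete with all index sets at
once, since in general the union of two sets with moderate
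$\Gamma_S(\eps)$ has no such property, and to do so without a combinatorial
search. Our construction is a moment relaxation. The idea of relaxing a
spectral constraint on an unknown index set comes from robust statistics.
Closest to our use of it is the work of Chen, Koehler, Moitra and Yau
\cite{CKMY}, who reach the breakdown point $1/2$ in linear regression with
randomly placed outliers by a sum-of-squares relaxation.

Three limitations should be kept in mind. We need $Y$ to be a Hilbert
space. A semidefinite program is more expensive than iterated soft
thresholding. Finally, we do not claim that our estimate is smaller than
that of \cite{FG} for every operator. There the defect is measured by its
largest coefficient, which can be the more favourable choice, as it is in
compressed sensing.

\section{An oracle inequality, its threshold, and examples}
\label{sec:oracle}

\subsection{The method and its error}

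Fix $0\le\eps<1/\sqrt2$ and a discretization level
$N\in\N\cup\{\infty\}$, and put $\beta:=\frac12-\eps^2$. For $\rho>0$,
which plays the role of a tentative error level, we introduce on $Y$ the
norm given by
\begin{equation}\label{eq:norm}
 |y|_\rho^2:=\min_{e\in X}\Big(\|e\|^2+\frac{\rho^2}{\delta^2}\|y-Ae\|^2\Big)
 =\Big\langle\Big(\frac{\delta^2}{\rho^2}I+AA^*\Big)^{-1}y,y\Big\rangle .
\end{equation}
Let $G_\rho$ be the positive operator on $X$ with
$\langle G_\rho h,h\rangle=|Ah|_\rho^2$.

\begin{definition}\label{def:method}
Let $x\in X_{[N]}$, let $Q\succeq0$ be a self-adjoint trace class operator
with range in $X_{[N]}$, and let $\omega_k\in[0,1]$ for $k\in[N]$. The
triple $(x,Q,\omega)$ is called \emph{feasible at level $\rho$} if
\begin{gather}
 \omega_kt^2\le(t-x_k)^2+\langle Qu_k,u_k\rangle
 \qquad\mbox{for all }t\in\R,\ k\in[N],\label{eq:F1}\\
 |Ax-\yd|_\rho^2+\tr(G_\rho Q)\le2\rho^2,\label{eq:F2}
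\end{gather}
and if for all $z\in X_{[N]}$
\begin{equation}\label{eq:F3}
 \frac{1+\beta}2\big(\|z-x\|^2+\tr Q\big)\le\sum_{k\in[N]}\omega_kz_k^2
 +\frac8\beta\big(|Az-\yd|_\rho^2+2\rho^2\big).
\end{equation}
Among the levels $\rho_j:=2^{j-1}\delta/\|A\|$, $j=0,1,2,\dots$, take the
first at which a feasible triple exists. The regularized solution $\xh$ is
the first component of any such triple, with the convention that
$\xh=0$ if $(0,0,\mathbf 1)$ is one of them.
\end{definition}

One may think of $x$ and $Q$ as mean and covariance of a random candidate
solution, and of $\omega_k$ as the probability that its $k$-th coefficient
vanishes.

\begin{remark}\label{rem:convex}
In the variables $x$, $\omega$ and $M:=Q+x\otimes x$ the conditions
\eqref{eq:F1}--\eqref{eq:F3} are affine, and $Q\succeq0$ means that
$\left(\begin{smallmatrix}1&x^T\\x&M\end{smallmatrix}\right)\succeq0$.
So feasibility is a convex problem. Conditions \eqref{eq:F1} and
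\eqref{eq:F3} say that quadratic polynomials in $t$ and in $z$ are
non-negative. For finite $N$ we therefore obtain a semidefinite program
which consists of two matrix inequalities of order $N+1$, $N$ of order two,
and scalar constraints.
\end{remark}

The following oracle inequality is our main result.

\begin{theorem}\label{thm:main}
Let $0\le\eps<1/\sqrt2$. For every $\xdag\in X$ and all data satisfying
\eqref{eq:noise} the element $\xh$ exists, and
\begin{equation}\label{eq:main}
 \|\xh-\xdag\|\le\frac{34}{1-2\eps^2}\,\inf_{S\subseteq[N]}
 \big(\|P_{S^c}\xdag\|+\delta\,\Gamma_S(\eps)\big).
\end{equation}
\end{theorem}

The proof uses a lemma which expresses both terms on the right-hand side by
means of the norm \eqref{eq:norm}.

\begin{lemma}\label{lem:aux}
If $\|P_{S^c}\xdag\|+\delta\,\Gamma_S(\eps)\le\rho$, then
\begin{equation}\label{eq:aux}
 |AP_S\xdag-\yd|_\rho^2\le2\rho^2\qquad\mbox{and}\qquad
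 P_S\preceq\frac{1-\beta}2\,I+\frac4\beta\,G_\rho .
\end{equation}
\end{lemma}

\begin{proof}
For the first estimate take $e=-P_{S^c}\xdag$ in \eqref{eq:norm}. For the
second let $h\in X$, and let $e$ be the minimizer in \eqref{eq:norm} for
$y=Ah$. We apply \eqref{eq:Gamma} to $h-e$ and use
$(1+\eps)^2+1\le4$ to get
\[
 \|P_Sh\|\le\eps\|h\|+(1+\eps)\|e\|+\frac\rho\delta\|Ah-Ae\|
 \le\eps\|h\|+2|Ah|_\rho .
\]
By the Cauchy--Schwarz inequality,
\[
 \|P_Sh\|^2\le\Big(\frac{2\eps^2}{1-\beta}+\beta\Big)
 \Big(\frac{1-\beta}2\|h\|^2+\frac4\beta|Ah|_\rho^2\Big).
\]
The first factor is at most one, because $2\eps^2=1-2\beta\le(1-\beta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $S\subseteq[N]$ such that
$\rho_S:=\|P_{S^c}\xdag\|+\delta\,\Gamma_S(\eps)$ is finite, and put
$\bar x:=P_S\xdag$.

\emph{Step 1: a feasible triple exists at every level $\rho\ge\rho_S$.}
Take $x=\bar x$, $Q=0$, and let $\omega$ be the indicator of $S^c$. Then
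\eqref{eq:F1} is evident and \eqref{eq:F2} is the first part of
\eqref{eq:aux}. For $z\in X_{[N]}$ and $h=z-\bar x$ both parts of
\eqref{eq:aux} give
\[
 \frac{1+\beta}2\|h\|^2\le\|P_{S^c}h\|^2+\frac4\beta|Ah|_\rho^2
 \le\|P_{S^c}z\|^2+\frac8\beta\big(|Az-\yd|_\rho^2+2\rho^2\big),
\]
which is \eqref{eq:F3}. For $S=\emptyset$ we see that $(0,0,\mathbf 1)$ is
feasible as soon as $\rho\ge\|\xdag\|$. Hence $\xh$ exists.

\emph{Step 2: every triple which is feasible at a level $\rho\ge\rho_S$
satisfies $\|x-\bar x\|\le8\rho/\beta$.} Put
$W:=Q+(x-\bar x)\otimes(x-\bar x)\succeq0$. Condition \eqref{eq:F1} with
$t=\bar x_k$, summed over $k\in S$, yields
$\sum_k\omega_k\bar x_k^2\le\tr(P_SW)$. Thus \eqref{eq:F3} with $z=\bar x$
and \eqref{eq:aux} imply
\[
 \frac{1+\beta}2\tr W\le\tr(P_SW)+\frac{32\rho^2}\beta
 \le\frac{1-\beta}2\tr W+\frac4\beta\tr(G_\rho W)+\frac{32\rho^2}\beta .
\]
By \eqref{eq:F2} and \eqref{eq:aux},
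\[
 \tr(G_\rho W)\le\tr(G_\rho Q)+2|Ax-\yd|_\rho^2+2|A\bar x-\yd|_\rho^2
 \le8\rho^2 .
\]
Consequently $\|x-\bar x\|^2\le\tr W\le64\rho^2/\beta^2$.

\emph{Step 3: the choice of the level.} By \eqref{eq:norm}, $|y|_\rho$ is
non-decreasing and $|y|_\rho/\rho$ is non-increasing in $\rho$. So a
feasible triple remains feasible at all higher levels. If
$\rho_S\ge\rho_0$, choose $j$ with $\rho_S\le\rho_j\le2\rho_S$. By Step~1
the selected level is at most $\rho_j$, and hence the selected triple is
feasible at level $\rho_j$. Step~2 and $\beta\le1/2$ give
\[
 \|\xh-\xdag\|\le\frac{8\rho_j}\beta+\rho_S\le\frac{17}\beta\,\rho_S ,
\]
as claimed. If $S$ contains an index $k$, then \eqref{eq:Gamma} with
$h=u_k$ shows that $\Gamma_S(\eps)\ge1/(2\|A\|)$, so that
$\rho_S\ge\rho_0$. The only remaining case is $S=\emptyset$ and
$\|\xdag\|<\rho_0$. Then $\xh=0$, and the error equals $\rho_S$.
\end{proof}

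Propositions~\ref{pro:range}\,(c) and \ref{pro:known} now give the
following consequences.

\begin{corollary}\label{cor:main}
Let $0<\eps<1/\sqrt2$ and $N=\infty$.
\begin{itemize}
\item[(a)] For every $\xdag\in X$ we have $\xh\to\xdag$ as $\delta\to0$,
uniformly in the data, and the error is $O(\delta)$ if $\xdag$ is sparse.
\item[(b)] Let $C_0<\sqrt2$ and choose $\eps$ with $C_\eps>C_0$. If, for
some $S$ and $\Gamma$, any method at all has the error bound
\eqref{eq:known}, then
$\|\xh-\xdag\|\le C(\|P_{S^c}\xdag\|+\Gamma\delta)$, where $C$ depends only
on $C_0$ and $\eps$.
\end{itemize}
\end{corollary}

\subsection{Sharpness of the threshold}\label{sec:sharp}

We first record a way to build bases for a given operator. The space $X$ is
the orthogonal sum of the spectral subspaces of $(A^*A)^{1/2}$ for the
intervals $(s,2s]$, $s\in2^{\mathbb Z}$. Choosing an orthonormal basis in
each of them, we get an orthonormal basis $\{w_l\}\subset\range(A^*)$ of
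$X$ and numbers $s_l>0$ with
\begin{equation}\label{eq:spec}
 \sum_ls_l^2\langle h,w_l\rangle^2\le\|Ah\|^2
 \le4\sum_ls_l^2\langle h,w_l\rangle^2\qquad\mbox{for all }h\in X.
\end{equation}
Since the range of $A$ is not closed, $\inf_ls_l=0$. If we replace disjoint
finite groups of the $w_l$ by other orthonormal bases of their spans, we
again obtain an orthonormal basis of $X$ in $\range(A^*)$.

\begin{proposition}\label{pro:sharp}
For every $A$ there is an orthonormal basis in $\range(A^*)$ for which no
method satisfies \eqref{eq:main} with $N=\infty$ and $\eps=1/\sqrt2$,
whatever finite constant stands in front of the infimum.
\end{proposition}

\begin{proof}
Select disjoint pairs $w,w'$ of the $w_l$ whose numbers $s,s'$ satisfy
$s'/s\to0$, and replace each pair by $u_\pm=(w\pm w')/\sqrt2$. By
\eqref{eq:spec},
\[
 \langle h,u_\pm\rangle^2\le\tfrac12\|h\|^2
 +|\langle h,w\rangle\langle h,w'\rangle|
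 \le\tfrac12\|h\|^2+\frac{\|Ah\|^2}{2ss'} .
\]
Both $\xdag=u_+$ and $\xdag=u_-$ are compatible with $\yd=Aw/\sqrt2$ and
$\delta=\sqrt2s'$. For each of them the infimum in \eqref{eq:main} is at
most $(s'/s)^{1/2}$. But $\|u_+-u_-\|=\sqrt2$, so any method has an error
of at least $1/\sqrt2$ for one of the two.
\end{proof}

\subsection{Gelfand triples and bases of low smoothness}

Suppose, as in \cite{AHR}, that $\|Ah\|\ge K\|h\|_{V^*}$ for a Gelfand
triple $(V,X,V^*)$, and let $V=H_1$ belong to a Hilbert scale $\{H_s\}$
with $H_0=X$. Instead of $u_k\in V$ we only ask for a Bernstein inequality
$\|u\|_{H_\theta}\lesssim n^{\theta\nu}\|u\|$ on $X_{[n]}$, with some
$0<\theta\le1$ and $\nu>0$. Duality and interpolation then give
\begin{equation}\label{eq:bern}
 \|P_{[n]}h\|\le B\,(n^\nu\|Ah\|)^\theta\,\|h\|^{1-\theta}
 \qquad\mbox{for all }h\in X,\ n\in\N,
\end{equation}
with a constant $B$. By the inequality between the weighted geometric and
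arithmetic means, \eqref{eq:bern} implies
\begin{equation}\label{eq:Gn}
 \Gamma_{[n]}(\eps)\le B^{1/\theta}\,\eps^{1-1/\theta}\,n^\nu
 \qquad\mbox{for }0<\eps<1 .
\end{equation}
If $|\xdag_k|\le k^{-\mu}$ with $\mu>1/2$, we use Theorem~\ref{thm:main}
with $\eps>0$ and $S=[n]$, where $n\asymp\delta^{-1/(\mu-1/2+\nu)}$. For
every $N\ge n$ it yields
\begin{equation}\label{eq:opt}
 \|\xh-\xdag\|\lesssim\delta^{\kappa_*},\qquad
 \kappa_*:=\frac{\mu-1/2}{\mu-1/2+\nu}.
\end{equation}
The smoothness index $\theta$ affects only the constant.

If $A$ is compact with singular values $\sigma_k\lesssim k^{-\nu}$, no
method has a better rate on this class of solutions. Indeed, consider the
polytope of all $h\in X_{[2n]}$ with $|h_k|\le(2n)^{-\mu}$ which are
orthogonal to the first $n$ singular vectors. At a vertex at least $n$
coordinates have the extreme modulus. So $\|h\|\asymp n^{1/2-\mu}$ and
$\|Ah\|\lesssim n^{1/2-\mu-\nu}$, and $\pm h$ cannot be distinguished at
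this noise level.

For example, the Abel operators of order $0<\nu\le1$ in \cite[Sect.~3]{AHR}
fit into this setting with $H_\theta=H^{\theta\nu}(0,1)$ for
$\theta\nu<1/2$. The Bernstein inequality then holds for every orthonormal
basis whose first $2^j$ elements span the step functions on the dyadic grid
of width $2^{-j}$, for each $j$. All these bases give \eqref{eq:opt},
although functions with jumps are not in $\range(A^*)$ if $\nu\ge1/2$.

\subsection{Multiplication operators and unknown spectra}

Let $X=Y=L^2(0,\pi)$ with the cosine basis, and let $A$ be the
multiplication by a bounded measurable function $g$ which is non-zero almost
everywhere. Let $S$ be a set of frequencies with
$\|u\|_{L^4}\le L\|u\|$ on $X_S$. Lacunary sequences and many other infinite
sets have this property \cite{Rudin}. Given $\eps>0$, choose $t>0$ so small
that $F=\{|g|<t\}$ satisfies $L|F|^{1/4}\le\eps/\sqrt2$. Splitting the
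integral into $F$ and its complement, we get
\[
 |\langle u,h\rangle|\le\|u\|\Big(\frac\eps{\sqrt2}\|h\|
 +\frac1t\|Ah\|\Big)\qquad\mbox{for }u\in X_S ,
\]
and hence $\Gamma_S(\eps)\le\sqrt2/t$. With $N=\infty$ the error is thus
$O(\delta)$ for every $\xdag\in X_S$. This holds however fast $g$
degenerates, although the method does not know $S$ and the coefficients of
$\xdag$ need not be summable.

\section{The rates of diagonal operators}\label{sec:diag}

We now assume a condition on the individual basis elements only.

\begin{assumption}\label{ass:range}
There are $0<\theta\le1$ and numbers $\gamma_k>0$ such that
\[
 |\langle h,u_k\rangle|\le(\gamma_k\|Ah\|)^\theta\,\|h\|^{1-\theta}
 \qquad\mbox{for all }h\in X,\ k\in\N .
\]
\end{assumption}

For $\theta=1$ this is the range condition $u_k=A^*f_k$ of \cite{AHR,BFH}
with $\|f_k\|\le\gamma_k$. For $\theta<1$ it follows from
$u_k=(A^*A)^{\theta/2}g_k$ with $\|g_k\|\le\gamma_k^\theta$. For the
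diagonal operator with entries $1/\gamma_k$ we have
$\Gamma_S(0)=\sup_{k\in S}\gamma_k$, whereas the rates in \cite{AHR,BFH}
contain sums over $k\in S$. We show that on most supports the supremum is
the relevant quantity for every operator.

Let $a\in\ell^2$ be a non-negative sequence. For $\Omega\subseteq\N$ we
denote by $e_\Omega(\delta)$ the supremum of the error of a method over all
$\xdag\in X_\Omega$ with $|\xdag_k|\le a_k$ and all data satisfying
\eqref{eq:noise}. We call $\Omega$ a \emph{random set of density $p$} if
the events $\{k\in\Omega\}$ are independent and have probability $p$. The
values of the coefficients and the noise may depend on $\Omega$ in any way.
If $e_\Omega(\delta)$ is not measurable, $\E$ denotes outer expectation.

\begin{theorem}\label{thm:diag}
Let Assumption~\ref{ass:range} hold, let $0<p<\eps^2<1/2$ and $m>0$, and
let $\Omega$ be a random set of density $p$. Then the method of
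Definition~\ref{def:method} satisfies
\begin{equation}\label{eq:diag}
 \E\,e_\Omega(\delta)^2\le C\inf_{\Gamma>0}\Big(\delta^2\Gamma^2
 +\sum_{k\in[N]}a_k^2\min\Big\{1,\frac{\gamma_k}\Gamma\Big\}^{2m}
 +\sum_{k>N}a_k^2\Big),
\end{equation}
where $C$ depends only on $p$, $\eps$, $\theta$ and $m$.
\end{theorem}

For $N=\infty$ the right-hand side is the usual error bound for a spectral
method of arbitrarily high finite qualification, applied to the diagonal
operator with entries $1/\gamma_k$. A direct use of matrix concentration
would cost a logarithmic factor. We avoid it by deleting a few indices from
$\Omega$, which \eqref{eq:main} permits. The following lemma adapts the
barrier method of Batson, Spielman and Srivastava \cite{BSS}. The use of the
Lieb--Thirring inequality for higher powers of the barrier is taken from
Lee and Sun \cite{LS}.

\begin{lemma}\label{lem:prune}
Let $b_1,b_2,\dots$ be a finite or infinite sequence in $X$ with
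$0<\|b_k\|^2\le\tau$, and let $\xi_k\in\{0,1\}$ be independent with mean
$p$. Let $p<p'<1$, $\eta>0$ and $r\in\N$. Then there is a random index set
$D$ such that
\begin{equation}\label{eq:prune}
 \sum_{k\notin D}\xi_k\,b_k\otimes b_k\preceq\eta I+p'\sum_kb_k\otimes b_k
\end{equation}
holds surely and $\E|D\cap[n]|\le Cn(\tau/\eta)^r$ for all $n$. The
constant $C$ depends only on $p$, $p'$ and $r$.
\end{lemma}

\begin{proof}
The function $\lambda\mapsto\E(1+(p'-\xi_1)\lambda)^{-r}$ has the value $1$
and the derivative $r(p-p')<0$ at $\lambda=0$. So it is at most $1$ on an
interval $[0,\lambda_0]$ with $0<\lambda_0<1$. Starting from $Z_0=\eta I$ we
define
\[
 \lambda_k:=\langle Z_{k-1}^{-1}b_k,b_k\rangle,\qquad
 Z_k:=Z_{k-1}+t_k\,b_k\otimes b_k\qquad(k\ge1),
\]
as follows. If $\lambda_k>\lambda_0$, we put $k$ into $D$ and set $t_k=p'$.
Otherwise we set $t_k=p'-\xi_k$. With the unit vector
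$d_k=\lambda_k^{-1/2}Z_{k-1}^{-1/2}b_k$ we have
\begin{equation}\label{eq:Z}
 Z_k=Z_{k-1}^{1/2}\,(I+t_k\lambda_k\,d_k\otimes d_k)\,Z_{k-1}^{1/2}.
\end{equation}
Since $1+t_k\lambda_k\ge1-\lambda_0>0$, all $Z_k$ are positive and
boundedly invertible. Their positivity gives \eqref{eq:prune}.

Fix $n$, not exceeding the length of the sequence, and restrict
$Z_0,\dots,Z_n$ to their common invariant subspace spanned by
$b_1,\dots,b_n$. The Lieb--Thirring inequality (see \cite{Araki}) states
that $\tr\big((W^{1/2}MW^{1/2})^r\big)\le\tr(W^rM^r)$ for positive
semidefinite matrices $W$ and $M$. Applied to the inverse of \eqref{eq:Z},
it yields
\[
 \tr Z_k^{-r}\le\tr Z_{k-1}^{-r}
 +\big((1+t_k\lambda_k)^{-r}-1\big)\langle Z_{k-1}^{-r}d_k,d_k\rangle .
\]
We condition on $\xi_1,\dots,\xi_{k-1}$, which determine $Z_{k-1}$,
$\lambda_k$ and $d_k$. If $k\notin D$, the last term has non-positive mean
by the choice of $\lambda_0$. If $k\in D$, Jensen's inequality gives
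\[
 \langle Z_{k-1}^{-r}d_k,d_k\rangle\ge\langle Z_{k-1}d_k,d_k\rangle^{-r}
 =\big(\lambda_k/\|b_k\|^2\big)^r\ge(\lambda_0/\tau)^r,
\]
so the last term is at most $-c\tau^{-r}$ with
$c=\lambda_0^r(1-(1+p'\lambda_0)^{-r})$. Summation over $k\le n$ leads to
$0\le\E\tr Z_n^{-r}\le n\eta^{-r}-c\tau^{-r}\,\E|D\cap[n]|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Fix $\Gamma>0$ and put $T:=(\eps^2I+\Gamma^2A^*A)^{-1/2}$ and $b_k:=Tu_k$.
The substitution $h=Tg$ in \eqref{eq:Gamma} shows that
\begin{equation}\label{eq:equiv}
 \Gamma_S(\eps)\le\Gamma\quad\Longleftrightarrow\quad
 \sum_{k\in S}b_k\otimes b_k\preceq I .
\end{equation}
We have $\sum_{k\in\N}b_k\otimes b_k=T^2\preceq\eps^{-2}I$. From
$\|T\|\le1/\eps$, $\|AT\|\le1/\Gamma$ and Assumption~\ref{ass:range} we get
$\|b_k\|\le\eps^{-1}(\gamma_k/\Gamma)^\theta$. For $i=0,1,\dots$ let
\[
 I_i:=\{k\in[N]:\ a_k>0,\ 2^{-i-1}<\gamma_k/\Gamma\le2^{-i}\},
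\]
enumerated so that the numbers $a_k$ do not increase. This is possible
because $a\in\ell^2$. Put $p'=(p+\eps^2)/2$ and $\eta_i=c\,2^{-i\theta}$,
where $c$ is determined by $\sum_i\eta_i=1-p'/\eps^2$, and take an integer
$r\ge2m/\theta$. We apply Lemma~\ref{lem:prune} to each family
$\{b_k\}_{k\in I_i}$, with $\tau=\eps^{-2}4^{-i\theta}$, $\eta=\eta_i$ and
$\xi_k$ the indicator of $\{k\in\Omega\}$. This gives sets
$D_i\subseteq I_i$. Let $S:=\bigcup_i(\Omega\cap I_i)\setminus D_i$. Adding
the inequalities \eqref{eq:prune}, we find
\[
 \sum_{k\in S}b_k\otimes b_k\preceq\sum_i\eta_iI+p'\,T^2\preceq I,
\]
so that $\Gamma_S(\eps)\le\Gamma$ by \eqref{eq:equiv}.

The lemma bounds the expected size of $D_i$ on every initial segment of
$I_i$. As the $a_k$ are ordered, summation by parts gives
\[
 \E\sum_{k\in D_i}a_k^2\le C\,2^{-i\theta r}\sum_{k\in I_i}a_k^2
 \le C\,4^m\sum_{k\in I_i}a_k^2\Big(\frac{\gamma_k}\Gamma\Big)^{2m}.
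\]
An index $k\in\Omega\setminus S$ with $a_k>0$ lies in some $D_i$, or
satisfies $\gamma_k>\Gamma$ or $k>N$. Since
$\|P_{S^c}\xdag\|^2\le\sum_{k\in\Omega\setminus S}a_k^2$ for all solutions
under consideration, \eqref{eq:diag} follows from Theorem~\ref{thm:main}.
\end{proof}

For monomial decay and growth we choose $m\nu>\mu$ and $\Gamma=n^\nu$ with
$n\asymp\delta^{-1/(\mu-1/2+\nu)}$.

\begin{corollary}\label{cor:diag}
In Theorem~\ref{thm:diag} let $a_k=k^{-\mu}$ and $\gamma_k\lesssim k^\nu$
with $\mu>1/2$ and $\nu>0$. If $N\ge\delta^{-1/(\mu-1/2+\nu)}$, then
$(\E\,e_\Omega(\delta)^2)^{1/2}=O(\delta^{\kappa_*})$ as $\delta\to0$, with
$\kappa_*$ from \eqref{eq:opt}.
\end{corollary}

Under the same conditions on $a_k$ and $\|f_k\|$, the exponent obtained in
\cite{AHR} is $(\mu-1/q)/(\mu+\nu)$ and requires $\mu>1/q$. The exponent
$\kappa_*$ cannot be improved even if $Au_k=k^{-\nu}u_k$ and $\Omega$ is
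known, as the solutions $\pm\sum_{k\in\Omega,\,k>n}a_ku_k$ with $\yd=0$
show. The next proposition shows that the bound on the density and the
nonlinearity of the method are both necessary.

\begin{proposition}\label{pro:half}
Let $a_k=k^{-\mu}$, $\mu>1/2$ and $\nu>0$. There is an operator with
$u_k=A^*f_k$ and $\|f_k\|\le\sqrt2\,k^\nu$ for which
\[
 \E\,e_\Omega(\delta)\gtrsim\delta^{\frac{\mu-1/2}{\mu+\nu}}
 \qquad\mbox{as }\delta\to0
\]
holds for every method if $p=1/2$, and for every method that is linear in
$\yd$ if $p>0$.
\end{proposition}

\begin{proof}
For $n=1,2,4,\dots$ let $J=\{n,\dots,2n-1\}$ and
$g=(2n)^{-\mu}\sum_{k\in J}u_k$. Let $A:X\to X$ act on $X_J$ as
multiplication by $n^{-\nu-1/2}$ on the span of $g$ and by $n^{-\nu}$ on its
orthogonal complement. Then $A=A^*$ and $\|A^{-1}u_k\|^2\le2n^{2\nu}$ for
$k\in J$. Given a small $\delta$, take the least $n$ with
$\|Ag\|=(2n)^{-\mu}n^{-\nu}\le\delta$. Then
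$\|g\|\asymp\delta^{(\mu-1/2)/(\mu+\nu)}$.

The solutions $P_\Omega g$ and $-P_{\Omega^c}g$ are both compatible with
$\yd=AP_\Omega g$, so $e_\Omega(\delta)+e_{\Omega^c}(\delta)\ge\|g\|$. For
$p=1/2$ the sets $\Omega$ and $\Omega^c$ have the same distribution, and the
first claim follows. A linear method $K$ satisfies
$\|KAg\|\le e_\Omega(\delta)$, as we see from $\xdag=0$, and
$\|(KA-I)P_\Omega g\|\le e_\Omega(\delta)$. Since $\E P_\Omega g=pg$, we
obtain $p\|g\|\le2\,\E\,e_\Omega(\delta)$.
\end{proof}

\section{Separable and non-convex penalties}\label{sec:sep}

It is natural to ask whether \eqref{eq:main} could also be obtained by
minimizing
\begin{equation}\label{eq:Tik}
 \tfrac12\|Ax-\yd\|^2+\alpha\sum_{k=1}^\infty\psi_k(|x_k|)
\end{equation}
with suitable non-decreasing functions $\psi_k:[0,\infty)\to[0,\infty)$,
$\psi_k(0)=0$. This class contains all weighted $\ell^q$-penalties,
including $q=0$, as well as the elastic net. The answer is negative, even if
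the $\psi_k$ may depend on $A$ and $\delta$ and if $\alpha$ is chosen with
knowledge of $\xdag$. A lower bound of a related kind, for local minimizers
and the prediction error in sparse regression, is due to Zhang, Wainwright
and Jordan \cite{ZWJ}.

\begin{theorem}\label{thm:sep}
For every $A$ there is an orthonormal basis in $\range(A^*)$ with the
following property. For all $0<\eps<1$ and $C>0$ there is a $\delta>0$ such
that, for any functions $\psi_k$ as above, one can find a sparse $\xdag$ and
data satisfying \eqref{eq:noise} for which, whatever $\alpha>0$, the
functional \eqref{eq:Tik} either has no minimizer or has a global minimizer
$x$ with
\[
 \|x-\xdag\|>C\,\delta\,\Gamma_{\supp\xdag}(\eps).
\]
\end{theorem}

\begin{proof}
Let $r\in\{4,8,16,\dots\}$, $n=16r^2$ and $K=8r$, and fix $J\in\N$ with
$2^J>rnK$. Let $H$ be an orthogonal $n\times n$ matrix with entries
$\pm1/(4r)$, that is, a normalized Hadamard matrix. Divide $[n]$ into $r$
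classes of size $n/r=2K$, with coordinate projections $D_1,\dots,D_r$. For
$c\in\R^n$ let $h(c)$ be the $r\times n$ array whose $i$-th row is
$c+HD_ic$. In the Euclidean norm $\|h(c)\|\ge(\sqrt r-1)\|c\|$, while each
row has norm at most $2\|c\|$. So these arrays form a subspace $Z$ of
dimension $n$.

Take $rn-n$ of the vectors $w_l$ from Subsection~\ref{sec:sharp}, and let
$\sigma$ be the smallest of their numbers $s_l$. Take $n$ further vectors
with $s_l\le\sigma/(4r^2K^{J+1})$. We identify $\R^{r\times n}$
isometrically with the span of all these vectors in such a way that $Z$
becomes the span of the last $n$. The unit arrays then replace these $w_l$
in the basis. Doing this for every $r$, with disjoint groups, defines
$\{u_k\}$.

Given $\eps$ and $C$, choose $r\ge C$ with $2\sqrt2/(\sqrt r-1)\le\eps$,
and put $\delta=\sigma/(2r)$. Let $S$ be contained in one row of the
corresponding array. Decomposing $h\in X$ into its components in $Z$, in the
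rest of the array space, and outside it, we get from \eqref{eq:spec}
\[
 \|P_Sh\|\le\frac2{\sqrt r-1}\|h\|+\frac1\sigma\|Ah\| .
\]
Thus $\Gamma_S(\eps)\le\sqrt2/\sigma$ and $C\delta\,\Gamma_S(\eps)\le1$.
Let $h^j\in Z$ correspond to the $j$-th unit vector $c$. Then
$1\le\|h^j\|\le r$, and \eqref{eq:spec} gives $\|A(th^j)\|\le\delta$ for
$0\le t\le K^{J+1}$.

Suppose that the assertion fails for some $\psi_k$. Let $\xdag$ be supported
in one row, and let $z=\xdag-th^j$ with $0<t\le K^{J+1}$ and $\|th^j\|>1$.
For $\yd=Az$ there is then an $\alpha$ such that minimizers exist and all
lie within distance $1$ of $\xdag$. In particular $z$ is not a minimizer,
although its residual vanishes. Comparing the penalties we obtain
\begin{equation}\label{eq:test}
 \sum_k\psi_k\big(\max\{|\xdag_k|-1,0\}\big)
 <\sum_k\psi_k\big(|\xdag_k-th^j_k|\big).
\end{equation}
Let $\Psi$ be the sum of the $rn$ functions $\psi_k$ which belong to the
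array. We use \eqref{eq:test} in two ways.

First let $i$ be the class of $j$. All entries of $h^j$ in row $i$ have
modulus at least $1/(4r)$. Outside this row, $h^j$ equals $1$ in column $j$
and $0$ elsewhere. For $1\le s\le K^J$ take $t=Ks$, and let $\xdag$ be the
restriction of $th^j$ to row $i$. Its entries in this row have modulus at
least $2s\ge s+1$, so \eqref{eq:test} gives
\[
 \sum_{k\in\text{row }i}\psi_k(s)<\sum_{k\in\text{column }j}\psi_k(Ks).
\]
Summation over $j$ yields $2K\Psi(s)<\Psi(Ks)$. Therefore
\begin{equation}\label{eq:super}
 \Psi(K)>0\qquad\mbox{and}\qquad\Psi(K^{J+1})\ge(2K)^J\Psi(K).
\end{equation}

Secondly let $k$ be any position in column $j$. Then $1/2\le h^j_k\le2$, and
all entries of $h^j$ have modulus at most $2$. Take $t=2/h_k^j\le4$ and
$\xdag=(l+2)u_k$ with $l=0,1,2,\dots$. Since $8\le K$, \eqref{eq:test}
gives $\psi_k(l+1)<\psi_k(l)+\Psi(K)$. Summation over $l$ and $k$ yields
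$\Psi(K^{J+1})\le rnK^{J+1}\Psi(K)$. Together with \eqref{eq:super} this
contradicts $2^J>rnK$.
\end{proof}

For the penalty $R_q(x)=\sum_k|x_k|^q$, $0<q\le1$, we can quantify the loss.
Let $\xad$ denote a minimizer of \eqref{eq:Tik} with this penalty. As in
\cite{AHR}, we say that $\alpha$ obeys the \emph{sequential discrepancy
principle} if
\begin{equation}\label{eq:dp}
 \|A\xad-\yd\|\le\tau\delta<\|Ax^\delta_{\alpha/\zeta}-\yd\|
\end{equation}
with fixed $\tau>1$ and $0<\zeta<1$. For $\xdag\ne0$ with
$R_q(\xdag)<\infty$ and small $\delta$ such parameters exist
(cf.~\cite[Sect.~4]{AHR}).

\begin{theorem}\label{thm:lq}
Let $0<q\le1$, $b:=1/q-1/2$, $\mu>1/q$, $\nu>0$, $0<\theta<1$, and
\[
 \kappa_q:=\frac{\mu-1/q}{\mu-1/q+\nu+b/\theta}\,.
\]
\begin{itemize}
\item[(a)] If \eqref{eq:bern} holds and $|\xdag_k|\le k^{-\mu}$, then
\eqref{eq:dp} implies $\|\xad-\xdag\|\lesssim\delta^{\kappa_q}$ for
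$\delta\le1$.
\item[(b)] Let $A$ be any compact operator with singular values
$\sigma_k\asymp k^{-\nu}$. There is an orthonormal basis in $\range(A^*)$
satisfying \eqref{eq:bern} such that, for $\xdag=\sum_kk^{-\mu}u_k$ and
every small $\delta$, suitable data with \eqref{eq:noise} give
$\|\xad-\xdag\|\gtrsim\delta^{\kappa_q}$ whenever \eqref{eq:dp} holds. For
the same data and every $\alpha>0$,
\[
 \|\xad-\xdag\|\gtrsim\delta^{\kappa},\qquad
 \kappa=\frac{\mu-1/2}{\mu-1/2+\nu+b(1/\theta-1)}<\kappa_* .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\eps_n=4^{-1/q}n^{-b}$ and $\Gamma=\Gamma_{[n]}(\eps_n)$. Let
$R_q(x)<\infty$ and $h=x-\xdag$. H\"older's inequality, \eqref{eq:Gamma} and
$\|h\|^q\le R_q(h)$ give
\[
 R_q(P_{[n]}h)\le(n^b\|P_{[n]}h\|)^q\le\tfrac14R_q(h)+(n^b\Gamma\|Ah\|)^q .
\]
As in \cite{AHR,BFH}, the $q$-triangle inequality shows that
$R_q(h)-R_q(x)+R_q(\xdag)$ is at most
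$2R_q(P_{[n]}h)+2R_q(P_{[n]^c}\xdag)$. Hence
\begin{equation}\label{eq:vi}
 \tfrac12R_q(h)\le R_q(x)-R_q(\xdag)+\varphi(\|Ah\|)
\end{equation}
with $\varphi(t):=2R_q(P_{[n]^c}\xdag)+2(n^b\Gamma t)^q$. The passage to a
rate is standard \cite{HM}. Let $d>\tau\delta$ be the residual on the right
of \eqref{eq:dp}. Minimality of $x^\delta_{\alpha/\zeta}$ and \eqref{eq:vi}
give
\[
 \tfrac12(1-\tau^{-2})\,d^2\le\frac\alpha\zeta\,\varphi(2d)
 \le\frac\alpha\zeta\,\frac{d^2}{\delta^2}\,\varphi(2\delta).
\]
So $R_q(\xad)-R_q(\xdag)\le\delta^2/(2\alpha)\lesssim\varphi(\delta)$. Now
\eqref{eq:vi} and \eqref{eq:Gn} yield
\[
 \|\xad-\xdag\|\le R_q(\xad-\xdag)^{1/q}\lesssim\varphi(\delta)^{1/q}
 \lesssim n^{1/q-\mu}+\delta\,n^{\nu+b/\theta},
\]
and we choose $n$ so as to balance the two terms.

(b) Let $v_k\in X$ be the singular vectors, $c_0=q2^{-\mu}$ and
$K=(2/c_0)^{1/q}$. For all powers of two $n$ with $Kn^{-b}\le1$ let $J_n$ be
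the set of the $n$ even integers in $(2n,4n]$, and put
\[
 g_n=n^{-1/2}\sum_{k\in J_n}v_k,\qquad
 m_n=2\lceil n^{1+b/(\theta\nu)}\rceil+1,\qquad\chi_n=\arcsin(Kn^{-b}).
\]
The sets $J_n\cup\{m_n\}$ are disjoint. Let $U$ be the unitary operator with
\[
 Ug_n=\cos\chi_n\,g_n+\sin\chi_n\,v_{m_n},\qquad
 Uv_{m_n}=-\sin\chi_n\,g_n+\cos\chi_n\,v_{m_n}
\]
which is the identity on the orthogonal complement of these planes, and let
$u_k=Uv_k$. Each $u_k$ is a finite combination of singular vectors and so
belongs to $\range(A^*)$.

To verify \eqref{eq:bern}, put $\Lambda=(A^*A)^{-\theta/2}$. We have
\[
 \|\Lambda(U-I)g_n\|\lesssim n^{\theta\nu}+n^{-b}m_n^{\theta\nu}
 \lesssim n^{\theta\nu},\qquad
 \|\Lambda(U-I)v_{m_n}\|\lesssim m_n^{\theta\nu},
\]
and the vectors belonging to different $n$ are orthogonal. An element of
$\operatorname{span}\{v_1,\dots,v_l\}$ is orthogonal to $g_n$ if $n>l$ and
to $v_{m_n}$ if $m_n>l$. Therefore $\|\Lambda u\|\lesssim l^{\theta\nu}\|u\|$
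on $X_{[l]}$. By duality and
$\|\Lambda^{-1}h\|\le\|Ah\|^\theta\|h\|^{1-\theta}$ we obtain
\eqref{eq:bern}.

Let $t=(4n)^{-\mu}$, $T=tn^{1/q}/K$ and $z=\xdag-Tv_{m_n}$. In the basis
$\{u_k\}$ the vector $Tv_{m_n}$ has the coefficients $t$ on $J_n$ and
$T\cos\chi_n$ at $m_n$, and no others. For $k\in J_n$ we have
$t\le\xdag_k\le2^\mu t$, so concavity gives
$(\xdag_k)^q-(\xdag_k-t)^q\ge c_0t^q$. Consequently
\[
 R_q(z)\le R_q(\xdag)-c_0nt^q+T^q=R_q(\xdag)-\tfrac12c_0nt^q .
\]
For small $\delta$ take the least $n$ with $T\sigma_{m_n}\le\delta$. Then
$\delta\asymp n^{1/q-\mu-\nu-b/\theta}$, and $\yd=Az$ satisfies
\eqref{eq:noise}. For every $\alpha>0$ we have $R_q(\xad)\le R_q(z)$, so
$h=\xad-\xdag$ satisfies
\[
 \tfrac12c_0nt^q\le R_q(\xdag)-R_q(\xad)
 \le R_q(P_{[Ln]}h)+R_q(P_{[Ln]^c}\xdag)
\]
for all $L\in\N$. For a sufficiently large $L$, independent of $n$, the last
term is at most $c_0nt^q/4$. H\"older's inequality now gives
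$\|P_{[Ln]}h\|\gtrsim n^{1/2-\mu}\asymp\delta^\kappa$, which is the second
claim. Under \eqref{eq:dp} we also have $\|Ah\|\le(1+\tau)\delta$, and
\eqref{eq:bern} yields
\[
 n^{1/2-\mu}\lesssim(n^\nu\delta)^\theta\|h\|^{1-\theta}
 \asymp n^{\theta(1/q-\mu)-b}\,\|h\|^{1-\theta}.
\]
Thus $\|h\|\gtrsim n^{1/q-\mu}\asymp\delta^{\kappa_q}$.
\end{proof}

\begin{remark}
The exponent $\kappa_q$ decreases with the smoothness $\theta$ of the basis
and tends to zero as $\theta\to0$, in contrast to \eqref{eq:opt}. It also
decreases as $q$ becomes smaller, so non-convexity increases the loss. In
the basis of part (b), the source elements for $k\in J_n$ satisfy
\[
 \|f_k\|=\|(A^*A)^{-1/2}u_k\|\lesssim n^\nu+n^{-1/2-b}m_n^\nu
 \asymp n^\nu(1+n^{b/\theta-1/q}),
\]
and $\|f_k\|\lesssim k^\nu$ for all other $k$. For $\theta=1-q/2$ we have
$b/\theta=1/q$. Then $\|f_k\|\lesssim k^\nu$ for all $k$ and
$\kappa_q=(\mu-1/q)/(\mu+\nu)$, which is the exponent found in
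\cite[Sect.~4]{AHR}. That exponent is therefore sharp for every $0<q\le1$.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Non-injective operators and frames}

The proof of Theorem~\ref{thm:main} uses only that $A$ is bounded, linear
and non-zero. If $A$ has a null space, \eqref{eq:main} holds simultaneously
for all $\xdag$ satisfying \eqref{eq:noise}. This allows us to treat a frame
with synthesis operator $L:\ell^2\to X$. For a redundant frame the exact
range conditions for $AL$ cannot all hold (cf.~\cite[Sect.~5]{AHR}), but
Definition~\ref{def:Gamma} still makes sense. Applying the method to $AL$
and the unit vectors of $\ell^2$, we obtain a sequence $\widehat c$ with
\[
 \|L\widehat c-\xdag\|\le\frac{34\,\|L\|}{1-2\eps^2}\,
 \inf_{c:\,Lc=\xdag}\ \inf_{S\subseteq[N]}
 \big(\|P_{S^c}c\|+\delta\,\Gamma_S(\eps)\big),
\]
where $\Gamma_S(\eps)$ refers to $AL$. It may now be infinite also for
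finite $S$.

\subsection{Sparse regularized solutions}

The element $\xh$ need not be sparse. One may, however, set its smallest
coefficients to zero as long as their total norm does not exceed the
selected level. This leaves finitely many coefficients. By Step~3 in the
proof of Theorem~\ref{thm:main}, either the selected level is at most twice
the infimum in \eqref{eq:main} or $\xh=0$. So the truncated element still
satisfies \eqref{eq:main}, with the constant increased by $2$.

\end{document}
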